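# Sharp Reachability Conditions for Localizing Generic and Random Networks with Unknown Local Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a network in $\mathbb R^d$ whose free nodes measure relative positions in local frames of unknown orientation. Sensing may be one-way. First, a rigidity theorem is proved for overlapping patches, each known up to a direct similarity. Then, it is shown that for $d\ge3$ a generic network with right-handed frames is localizable if every free node has $d$ disjoint paths to the anchors, even if each node has its own unknown unit of length. The condition is necessary and sufficient for every group of free nodes to be determined by its own measurements and the positions of the other nodes. This is a uniqueness result and does not provide an algorithm. Finally, the linear protocol of Fang, Li and Xie is analyzed for $n$ independent uniform points in a cube. With high probability, its worst convergence rate over graphs with $d+1$ disjoint paths is exponentially small. With $d+2$ paths, or any larger fixed number, the worst rate is $n^{-\Theta(\log n)}$.

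## I. Introduction

Network localization recovers the positions of free nodes from a few anchors and from measurements between nodes. A node without a compass can report these measurements only in its own frame. Two questions then arise: which sensing graphs determine the positions, and how quickly a distributed protocol finds them.

For local relative positions in the plane, Lin, Fu and Diao [2] showed that the first question is governed by two disjoint paths from each free node to the anchors. Their method uses complex multiplication and is confined to 2-D space. Fang, Li and Xie [1] reached 3-D space through displacement constraints, which are affine dependencies among five nodes. For a non-coplanar network their method uses four neighbors and four anchors, and its localizability test is a rank condition. Generically, $d+1$ disjoint paths suffice for such affine methods [3]–[6].

Affine dependencies discard the metric content of the measurements, so they do not reveal how many paths are really needed. For mutual sensing with a common unit of length, Jordán and Tanigawa [7] proved that the square of a 3-edge-connected graph is globally rigid in $\mathbb R^3$. One-way sensing leads to a more general patch registration problem [8]. The general connectivity guarantee for global rigidity in $\mathbb R^3$ requires connectivity twelve [9].

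Less is known about the second question. The convergence rate and noise tolerance in [1] are both controlled by the smallest eigenvalue of an information matrix, for which no bound in terms of the network size is given. Related stability results for distances have constants that depend on the framework [10], can grow exponentially [11], or concern random geometric graphs [12].

**Table I. Number of disjoint paths to the anchors in 3-D space.**

| Paths | Guarantee | Source |
|---|---|---|
| 2 | None | Rotation about two nodes |
| 3 | Generic networks are localizable | Theorem 3 |
| 4 | The linear protocol converges generically, possibly at an exponentially small rate | Convergence known; rate in Theorem 5 |
| Fixed $k\ge5$ | Worst rate $n^{-\Theta(\log n)}$ at uniform random positions | Theorems 4 and 5 |

The contributions are as follows.

1. For $d\ge3$, $d$ disjoint paths guarantee generic localizability with one-way sensing, unknown rotations and unknown scales. This is the number of anchors that a single node needs.
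2. For independent random positions of bounded density, $d+2$ paths give a quasi-polynomial convergence time, simultaneously for all graphs. The graph may therefore depend on the positions.
3. Examples show that neither the number $d+2$ nor the order of this simultaneous bound can be improved.

Section II gives preliminaries. Section III develops two rigidity theorems for patches. Sections IV and V apply them to localizability and to the protocol. Section VI contains the examples, and Section VII concludes.

## II. Preliminaries

### A. Notations

The dimension $d\ge2$ is fixed. The letter $C$ denotes positive constants that depend only on $d$ and may change from line to line. A configuration is *generic* if its coordinates are algebraically independent over $\mathbb Q$. A *direct similarity* is a map $x\mapsto sQx+t$ with $s>0$ and $Q\in SO(d)$. For an affine function $a$, let $|a|$ be the largest absolute value of its coefficients. The coordinates of $x$ are $x^1,\dots,x^d$.

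### B. Sensor Measurements

A network consists of a directed graph $\mathcal G$ on $n$ nodes $\mathcal V=\mathcal V_a\cup\mathcal V_f$ and positions $p_v\in\mathbb R^d$. The anchors $\mathcal V_a$ have known positions and take no measurements. A free node $i$ measures, for each out-neighbor $j\in\mathcal N_i$, the vector $e^i_{ij}$ given by
$$p_j-p_i=s_iQ_i\,e^i_{ij}.\tag{1}$$
The rotation $Q_i\in SO(d)$ is unknown. The scale $s_i>0$ may be known, as in [1], or unknown. An unknown scale corresponds to measuring local bearings together with ratios of distances.

**Definition 1 (Reachability).** The graph is *$k$-reachable* if each free node has $k$ directed paths to distinct anchors that are disjoint except at their start.

By Menger's theorem, this holds if and only if every nonempty $X\subseteq\mathcal V_f$ has at least $k$ out-neighbors outside $X$.

### C. Displacement Constraint

For a free node $i$ and a set $J\subseteq\mathcal N_i$ of size $d+1$, choose a unit vector $\mu^{i,J}$ with $\sum_{j\in J}\mu_j^{i,J}e^i_{ij}=0$. By (1), the same relation holds among the vectors $p_j-p_i$. Define a symmetric matrix $\Omega$ by
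$$z^T\Omega z=\sum_{i,J}\Big(\sum_{j\in J}\mu^{i,J}_j(z_j-z_i)\Big)^2,\qquad z\in\mathbb R^{\mathcal V}.\tag{2}$$
Partition $D=\Omega\otimes I_d$ into anchor and free blocks. The protocol of [1] is
$$\dot{\hat p}_f=-D_{ff}\hat p_f-D_{fa}p_a.\tag{3}$$
It uses two-way communication along sensing edges. The angle constraints of [1] affect only the anchor block and are omitted. Write $\lambda(\mathcal G,p)=\lambda_{\min}(D_{ff})$.

### D. Patch Systems

A *patch system* $H$ on a node set $V$ is a finite family of subsets $B_X$ with union $V$. An *incidence* is a pair $(v,X)$ with $v\in B_X$. The *degree* of a node is the number of patches containing it. The system $H-S$ is obtained by deleting the nodes of $S$.

For a partition $\mathcal P$ of the family, let $m_v(\mathcal P)$ be the number of classes having a patch that contains $v$.

**Definition 2 (Braced System).** The system is *$k$-braced* if every partition satisfies
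$$\operatorname{cut}(\mathcal P):=\sum_{v\in V}(m_v(\mathcal P)-1)\ge k(|\mathcal P|-1).$$

This property is also known as weak partition-connectivity.

**Lemma 1.** If $\mathcal G$ is $k$-reachable, then the patches $B_0=\mathcal V_a$ and $B_i=\{i\}\cup\mathcal N_i$, $i\in\mathcal V_f$, form a $k$-braced system.

*Proof.* Let $B_0$ own the anchors and let $B_i$ own $i$. The cut is the sum, over classes, of the number of nodes that the class covers but does not own. Each class not containing $B_0$ contributes at least $k$. ∎

**Lemma 2 (Whiteley [5]).** Let $H$ have $N$ nodes and $F$ patches, and let $p$ be generic in $\mathbb R^{k-1}$ or $\mathbb C^{k-1}$. Consider the equations
$$z_v=a_X(p_v),\qquad v\in B_X,\tag{4}$$
in unknown numbers $z_v$ and affine functions $a_X$. Then $H$ is $k$-braced if and only if all $a_X$ coincide in every solution, that is, if and only if (4) has rank $N+kF-k$.

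Whiteley proves that the rows of (4) represent the count matroid defined by $|I|\le|V(I)|+k|F(I)|-k$, where $V(I)$ and $F(I)$ are the nodes and patches met by a nonempty set $I$ of incidences. Its rank is $N+kF+\min_{\mathcal P}(\operatorname{cut}(\mathcal P)-k|\mathcal P|)$, which gives the form above.

## III. Patch Rigidity Theory

By Lemma 2, the exact condition for affine rigidity in $\mathbb R^d$ is that the system be $(d+1)$-braced. This section studies the levels immediately below and above.

### A. Rigidity under Direct Similarities

**Theorem 1 (Similarity Rigidity).** Let $d\ge3$ and let $B_0,\dots,B_m$ be a $d$-braced system with $|B_X|\ge d+1$ for $X\ge1$. Let $p$ be generic in $\mathbb R^d$. If direct similarities $g_X$ satisfy $g_X(p_v)=g_Y(p_v)$ for all $v\in B_X\cap B_Y$, then they are all equal.

*Proof.* We may normalize $g_0=\mathrm{id}$. The configurations admitting a family with unequal members form a semialgebraic set defined over $\mathbb Q$. If this set contains a generic point, it has nonempty interior. By semialgebraic selection [17], there is then an open set on which such a family $g_X(p)$ depends smoothly on $p$. Fix a generic $p$ in that set. Let $A_X$ be the linear part of $g_X$, and put $q_v=g_X(p_v)$ for $v\in B_X$.

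*Step 1: derivatives in null directions.* Let $\mathcal U$ be the space of complex functions on the nodes that vanish on $B_0$. A *cell* $\tau$ is a $(d+1)$-subset of a specified patch $B_X$ with $X\ge1$. Write $A_\tau=A_X$. Let $\nabla_\tau u$ be the gradient of the affine interpolant of $u$ on $\tau$. For $b\in\mathbb C^d$ define
$$\partial_bu=(b^T\nabla_\tau u)_\tau .$$
Let $\mathcal Q\subset\mathbb{CP}^{d-1}$ be the quadric $b^Tb=0$. Since $d\ge3$, it is a compact connected complex manifold, and its points span $\mathbb C^d$.

Take $b=(1,\mathrm i,0,\dots,0)$ and suppose that $u\in\mathcal U$ has $\partial_bu=0$. On each cell, $u$ is then an affine function of
$$p'_v=(p^1_v+\mathrm i p^2_v,\ p_v^3,\dots,p_v^d)\in\mathbb C^{d-1}.$$
The configuration $p'$ is generic, so cells sharing $d$ nodes carry the same function. Thus $u$ is affine in $p'$ on each patch and zero on $B_0$. Lemma 2 gives $u=0$.

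Injectivity is a Zariski open condition. Hence $\partial_b$ is injective on $\mathcal U$ for all $b$ in a dense open set $\mathcal Q_0\subseteq\mathcal Q$.

*Step 2: operators that are linear in $b$.* Give $p$ a velocity $\dot p$ that vanishes on $B_0$. The induced velocity $\dot q$ also vanishes there. On a cell, the Jacobian matrices of their interpolants satisfy
$$J_\tau\dot q=\dot A_\tau+A_\tau J_\tau\dot p .$$
The matrix $A_\tau^{-1}\dot A_\tau$ is a multiple of the identity plus a skew-symmetric matrix. Therefore $b^TA_\tau^{-1}\dot A_\tau b=0$ for $b\in\mathcal Q$, and
$$b^TA_\tau^{-1}(J_\tau\dot q)\,b=\big(\partial_b(b^T\dot p)\big)_\tau .\tag{5}$$

If $\dot q=0$, then (5) gives $b^T\dot p=0$ for all $b\in\mathcal Q_0$, so $\dot p=0$. The complexified linear map $\dot p\mapsto\dot q$ is therefore a bijection of $\mathcal U^d$.

For $c\in\mathbb C^d$ and $u\in\mathcal U$, let $\dot p$ be the preimage of $\dot q=cu$, and set $T_c(b)u=b^T\dot p$. The operator $T_c(b)$ on $\mathcal U$ depends linearly on $b$. Equation (5) becomes
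$$(\partial_bT_c(b)u)_\tau=\theta_{A_\tau}\,(\partial_bu)_\tau,\qquad \theta_A:=b^TA^{-1}c.\tag{6}$$

*Step 3: the spectral projections are constant.* Let $\mathcal A=\{A_1,\dots,A_m\}$, without repetitions. Let $\Sigma$ be the set of $b\in\mathcal Q$ with $b^TA^{-1}=b^TA'^{-1}$ for two distinct $A,A'\in\mathcal A$.

A positive multiple of a rotation, other than the identity, fixes a subspace of dimension at most $d-2$. This subspace is spanned by real vectors, so $b^Tb$ does not vanish identically on it unless it is zero. Consequently $\Sigma$ has codimension at least two in $\mathcal Q$. For $d=3$ it is empty.

For $b\notin\Sigma$, choose $c$ such that the numbers $\theta_A$ are distinct, and define
$$E_A(b)=\prod_{A'\in\mathcal A\setminus\{A\}}\frac{T_c(b)-\theta_{A'}I}{\theta_A-\theta_{A'}}.$$
Let $\chi_A(\tau)$ be $1$ if $A_\tau=A$ and $0$ otherwise. By (6),
$$\partial_bE_A(b)u=\chi_A\,\partial_bu.\tag{7}$$
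On $\mathcal Q_0$ this identity determines $E_A(b)$. By continuity, $E_A(b)$ is independent of $c$ wherever it is defined. It is also homogeneous of degree zero in $b$, so it is holomorphic on $\mathcal Q\setminus\Sigma$.

By Riemann's extension theorem, $E_A$ extends across $\Sigma$. It is constant because $\mathcal Q$ is compact and connected. Since $\mathcal Q\setminus\Sigma$ spans $\mathbb C^d$, (7) now gives
$$\nabla_\tau(E_Au)=\chi_A(\tau)\nabla_\tau u\qquad\text{for all }\tau\text{ and all }u\in\mathcal U.\tag{8}$$

*Step 4: conclusion.* Suppose that a node $v\notin B_0$ lies in patches $B_X$ and $B_Y$ with $A_X\ne A_Y$. Let $u$ be the indicator of $v$, and put $w=E_{A_X}u$. By (8), $w$ is constant on every set $B_Z\setminus\{v\}$.

Deleting $v$ leaves a $(d-1)$-braced, hence connected, system. Since $w=0$ on $B_0$, it follows that $w=0$ at every node except possibly $v$. Now (8) gives $w_v=1$ on $B_X$ and $w_v=0$ on $B_Y$, a contradiction.

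Thus patches sharing a node outside $B_0$ have the same linear part, and hence the same similarity. Suppose that some $g\neq\mathrm{id}$ occurs. The patches carrying $g$ share at least $d$ nodes with the remaining patches, and all these nodes lie in $B_0$. So $g$ fixes $d$ affinely independent points. A direct similarity with this property is the identity, which is a contradiction. ∎

**Remark 1.** Differentiating a second solution at a generic point is Connelly's idea [13]. Step 3 adapts Kato's proof of the Motzkin–Taussky theorem [14]. Handedness is essential: a reflection fixes a hyperplane, which allows $E_A(b)$ to have poles.

### B. Stable Affine Rigidity

**Assumption 1.** The positions are independent random points of $[0,1]^d$, each with density at most $\phi$. Fix $0<\delta<1$ and put $M=n\phi/\delta$.

Uniform points have $\phi=1$. An arbitrary layout, possibly non-generic, whose nodes are independently perturbed uniformly within subcubes of side $\sigma$ has $\phi=\sigma^{-d}$.

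Write $r=d+1$ and $x_v=(1,p_v)\in\mathbb R^r$. For a set $J$ of $r$ nodes let $[J]=\det(x_v)_{v\in J}$. Appendix A shows that, with probability at least $1-\delta/2$,
$$|[J]|\ge\alpha:=M^{-C}\qquad\text{for all }J.\tag{9}$$
By Cramer's rule, (9) implies that every affine function satisfies
$$|a|\le M^C\max_{v\in J}|a(p_v)|.\tag{10}$$

Call a real function $z$ *$\varepsilon$-flat* on a set $B$ if some affine $a$ satisfies $|z_v-a(p_v)|\le\varepsilon$ for all $v\in B$.

**Theorem 2 (Stable Affine Rigidity).** Under Assumption 1, with probability at least $1-\delta$, (9) holds and the following is true for every $(d+2)$-braced system on a subset $V$ of the nodes. A function that is $\varepsilon$-flat on every patch is $M^{C\log n}\varepsilon$-flat on $V$.

In the rest of this section $k=d+2$. Call a $k$-braced system with $N$ nodes *lean* if it has between $2$ and $N$ patches and at most $(k+1)N$ incidences.

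**Lemma 3.** By deleting incidences and patches while keeping every node covered, any $k$-braced system can be reduced to a single patch or to a lean system.

*Proof.* If there are more than $N+kF-k$ incidences, one equation of (4) is generically redundant. Delete that incidence. The solution space is unchanged, so its node stays covered and the system stays $k$-braced.

If $F\ge2$, each patch shares at least $k$ nodes with the others. A patch with exactly $k$ nodes can be deleted, because adding it as a singleton class to a partition of the others raises the cut by exactly $k$.

When neither operation applies and $F\ge2$, we have $(k+1)F\le N+kF-k$. Hence $F\le N$ and the system is lean. ∎

The next lemma converts one unit of surplus into linearly many spare nodes. Put $\Delta=2(k+1)$ and $c_0=1/(2+2k\Delta^2)$.

**Lemma 4.** A lean system $H$ with $N$ nodes has a set $S$ of at least $c_0N$ nodes, each of degree at most $\Delta$, such that $H-S$ is $(k-1)$-braced.

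*Proof.* At least $N/2$ nodes have degree at most $\Delta$. Let $S$ be a maximal set of such nodes for which $H-S$ is $(k-1)$-braced. All cuts below are taken in $H-S$. They satisfy
$$\operatorname{cut}(\mathcal P)\ge k(|\mathcal P|-1)-\Delta|S|.$$

Choose $\mathcal P^*$ minimizing $\operatorname{cut}(\mathcal P)-(k-1/\Delta)(|\mathcal P|-1)$. The one-class partition shows that the minimum is at most zero. Hence
$$|\mathcal P^*|-1\le\Delta^2|S|,\qquad \operatorname{cut}(\mathcal P^*)\le k\Delta^2|S|.$$
So at most $k\Delta^2|S|$ nodes outside $S$ meet more than one class.

Suppose that a node $v\notin S$ of degree at most $\Delta$ meets only one class $Y$. By minimality, splitting $Y$ into $j+1$ classes gives a cut of at least $(k-1/\Delta)j$ in the subsystem $Y$. Deleting $v$ lowers this cut by at most $\min(j,\Delta-1)$. Considering $j<\Delta$ and $j\ge\Delta$ separately gives
$$(k-1/\Delta)j-\min(j,\Delta-1)>(k-1)j-1 .$$
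Cuts are integers, so $Y-v$ is $(k-1)$-braced.

Apply Lemma 2 at generic points of $\mathbb R^{k-2}$. Affine functions agreeing at the nodes of $H-S-v$ coincide on the class $Y$. They therefore agree at $v$ too, and so they all coincide. Thus $H-S-v$ is $(k-1)$-braced, contrary to maximality. It follows that $N/2\le|S|+k\Delta^2|S|$. ∎

**Lemma 5.** Under Assumption 1, with probability at least $1-\delta$, (9) holds and every lean system has the following property, where $N$ is its number of nodes. If $|z_v-a_X(p_v)|\le\varepsilon$ for all incidences, then at least $c_0N/2$ nodes $v$ satisfy
$$|a_X-a_Y|\le M^C\varepsilon\qquad\text{whenever }v\in B_X\cap B_Y.\tag{11}$$

The proof is given in Appendix B.

*Proof of Theorem 2.* Work on the event of Lemma 5. A single patch needs no argument, so by Lemma 3 we may assume that the system is lean.

Let $S'$ be the set of nodes satisfying (11). Merge patches joined by chains through nodes of $S'$. A chain needs at most $N$ patches, so $z$ is $M^C\varepsilon$-flat on each merged patch. If only one patch remains, we are done.

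Otherwise delete $S'$. Merging preserves the bracing condition. Each deleted node lies in only one merged patch, so deletion changes no cut. We obtain a $k$-braced system on at most $(1-c_0/2)N$ nodes.

Suppose that one affine function fits $z$ on these remaining nodes. Each merged patch retains at least $k$ of them. By (10), the same function fits $z$ on the whole merged patch, with a further loss of $M^C$.

Thus each reduction costs a factor $M^C$, and there are $O(\log n)$ reductions. ∎

**Remark 2.** The partition $\mathcal P^*$ is a principal partition in the sense of [18]. Removing nodes whose surroundings are already consistent is suggested by [9]. Surplus in the same partition condition has been used to reduce field sizes in list decoding [15].

## IV. Patch Rigidity Based Network Localizability

**Problem 1 (Network Localization).** Given the anchor positions and the vectors $e^i_{ij}$, find all configurations that satisfy (1) for some admissible rotations and scales.

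The network is *localizable* if $p$ is the only solution. It is *groupwise localizable* if, for every nonempty $X\subseteq\mathcal V_f$, the measurements taken by $X$ and the positions outside $X$ determine the positions in $X$. Taking $X=\mathcal V_f$ shows that the second property implies the first.

**Theorem 3 (Topological Condition for Localizability).** Let $d\ge3$ and let $p$ be generic. Whether the scales are known or unknown, the network is groupwise localizable if and only if $\mathcal G$ is $d$-reachable. In particular, every generic $d$-reachable network is localizable.

*Proof.* (Sufficiency) Fix $X$ and regard all other nodes as anchors. The graph remains $d$-reachable. Let $q$ be a solution. By (1), on each patch $B_i$ with $i\in X$, the configuration $q$ is the image of $p$ under a direct similarity $g_i$. On the anchor patch take $g_0=\mathrm{id}$. Lemma 1 and Theorem 1 give $g_i=\mathrm{id}$ for all $i$, so $q=p$.

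(Necessity) Otherwise some nonempty $X\subseteq\mathcal V_f$ has at most $d-1$ out-neighbors outside $X$. Choose a $(d-2)$-dimensional affine subspace that contains their positions and misses the position of some node of $X$. Rotating the nodes and frames of $X$ about this subspace preserves all measurements taken by $X$. ∎

**Remark 3.** A node that senses only $d-1$ anchors shows that $d$ cannot be lowered in the last statement. Reachability is not necessary for ordinary localizability, since a node can also be located by another node that senses it.

**Remark 4.** In 3-D space, Theorem 3 covers networks with three anchors in which every free node has exactly three neighbors and the graph has arbitrary directed cycles. For these networks the sum (2) is empty. The requirement of four anchors in [1] therefore belongs to displacement constraints rather than to the measurements.

## V. Distributed Network Localization Protocol

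### A. Convergence Rate

Lemmas 1 and 2 give $\lambda(\mathcal G,p)>0$ for generic $(d+1)$-reachable networks. One more path makes this quantitative.

**Theorem 4 (Rate of the Distributed Protocol).** Under Assumption 1, with probability at least $1-\delta$, every choice of anchors and every $(d+2)$-reachable graph satisfy
$$\lambda(\mathcal G,p)\ge\lambda_*:=(n\phi/\delta)^{-C\log n}.$$
From any initial estimate, protocol (3) then gives
$$\|\hat p_f(t)-p_f\|\le e^{-\lambda_*t}\|\hat p_f(0)-p_f\|.$$

*Proof.* Work on the event of Theorem 2. Let $z$ vanish on the anchors, and put $\varepsilon^2=z^T\Omega z$.

For a free node $i$, interpolate $z$ by an affine function at $i$ and at a set $J_0$ of $d$ neighbors. For any other neighbor $j$, (9) shows that the coefficient of $j$ in $\mu^{i,J_0\cup\{j\}}$ has absolute value at least $M^{-C}$. Hence the interpolation error at $j$ is at most $M^C\varepsilon$.

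Thus $z$ is $M^C\varepsilon$-flat on every patch of Lemma 1. By Theorem 2, one affine function fits $z$ everywhere to within $M^{C\log n}\varepsilon$. Applying (10) at $d+1$ anchors gives $\|z\|\le M^{C\log n}\varepsilon$, which is the eigenvalue bound.

Finally, $D_{ff}p_f+D_{fa}p_a=0$, so the error $y=\hat p_f-p_f$ obeys $\dot y=-D_{ff}y$. ∎

**Remark 5.** A 5-connected undirected graph with at least five anchors is 5-reachable. Constraints measured by anchors only add positive semidefinite terms to $D$. Theorem 4 therefore applies to the undirected local-relative-position networks of [1], with the constraint vectors normalized to unit length.

### B. Position Error under Noisy Measurements

Suppose that noise changes the blocks by $\Delta D_{ff}$ and $\Delta D_{fa}$, with $\|\Delta D_{ff}\|\le\lambda_*/2$. The perturbed equilibrium satisfies
$$(D_{ff}+\Delta D_{ff})(\hat p_f-p_f)=-\Delta D_{ff}p_f-\Delta D_{fa}p_a.$$
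In the setting of Theorem 4 it follows that
$$\|\hat p_f-p_f\|\le\frac{2}{\lambda_*}\big(\|\Delta D_{ff}\|\,\|p_f\|+\|\Delta D_{fa}\|\,\|p_a\|\big).$$
When $\phi$ and $1/\delta$ are polynomial in $n$, matrix entries accurate to $O(\log^2n)$ binary places give inverse-polynomial position error.

## VI. Examples

**Theorem 5 (Sharpness of the Rate).** Let the positions be independent and uniform in $[0,1]^d$, and fix $k\ge d+2$. With probability tending to one, anchors and graphs can be chosen, depending on the positions, to give:

(a) a $(d+1)$-reachable network with $\lambda\le2^{-n/2}$;

(b) a $k$-reachable network with $\lambda\le n^{-\log n/(4\log k)}$.

*Proof.* Both graphs will be acyclic. An acyclic graph whose free nodes have $j$ out-neighbors each is $j$-reachable, because every nonempty set of free nodes contains a node with no out-neighbor in that set.

(a) Choose two groups of $d$ anchors near fixed affinely independent points of the faces $x^1=0$ and $x^1=1$. With high probability they can be chosen so that affine functions $f_0,f_1$, vanishing on the respective groups, are within $0.01$ of $x^1$ and $1-x^1$ on the cube.

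Choose further nodes $v_1,\dots,v_m$, with $m=\lceil n/3\rceil$, such that $x^1\le1/4$ at odd indices and $x^1\ge3/4$ at even indices. Let $v_1$ and all unused nodes sense $d+1$ anchors. For $1\le j<m$, put $f=f_0$ if $j$ is odd and $f=f_1$ otherwise. Let $v_{j+1}$ sense $v_j$ and the group of anchors on which $f$ vanishes. Define
$$z_{v_1}=1,\qquad z_{v_{j+1}}=z_{v_j}\,\frac{f(p_{v_{j+1}})}{f(p_{v_j})},$$
and set $z=0$ elsewhere.

Each ratio has absolute value greater than $2$. The function $z$ is exactly affine on every patch except that of $v_1$. Hence $z^T\Omega z\le d+1$, whereas $\|z\|^2\ge4^{m-1}$.

(b) Put $\sigma=n^{-1/2}$ and $h=\lfloor\log n/(3\log k)\rfloor$. With high probability each of the slabs $x^1\le\sigma$ and $x^1\ge1-\sigma$ contains at least $\sqrt n/2$ nodes. Build a complete $k$-ary tree of depth $h$ whose levels alternate between the slabs. It uses at most $2n^{1/3}$ nodes.

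Choose $k$ other nodes as anchors. Each internal tree node senses its children. The leaves and all unused nodes sense the anchors.

Set $z=1$ at the root and $z=0$ outside the tree. For a child $w$ of $v$, put $z_w=z_vf(p_w)/f(p_v)$, where $f$ is whichever of $x^1$ and $1-x^1$ is small on the slab of $w$. Each ratio is at most $2\sigma$. Only the constraints measured by the leaves have nonzero residuals. Since $\|z\|\ge1$,
$$\lambda\le n2^k(d+1)(4/n)^h,$$
which gives the claim for large $n$. ∎

Theorem 4 with $\phi=1$ and $\delta=1/n$ supplies the matching lower bound $n^{-C\log n}$ for part (b).

## VII. Conclusion

In 3-D space with unknown right-handed frames, three disjoint paths to the anchors make a generic network localizable. Four make the displacement protocol converge. At uniform random positions, five bound its convergence time by a quasi-polynomial, which four cannot do.

Two questions remain open. One is whether generic 3-reachable networks can be localized efficiently. The other is whether the rate in Theorem 4 becomes inverse-polynomial when the graph is fixed before uniform positions are drawn.

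## Appendix

### A. Small Values of Polynomials

**Lemma 6.** Let $f$ be a real polynomial in $m$ variables, of degree at most $\kappa\ge1$ in each, with a coefficient of absolute value $\gamma>0$. Then
$$\int_{[0,1]^m}|f|^{-1/(2\kappa)}\le C_\kappa^m\,\gamma^{-1/(2\kappa)},$$
where $C_\kappa$ depends only on $\kappa$.

*Proof.* For $m=1$, the Remez inequality bounds the length of $\{|f|\le t\}$ by a constant times $(t/\gamma)^{1/\kappa}$. Integrating this tail bound gives the claim. For $m>1$, apply this to the last variable, using the coefficient of the power that occurs in the chosen monomial. That coefficient is a polynomial in the other variables, and induction applies. ∎

Taking $\kappa=1$ and using Markov's inequality gives
$$\Pr(|[J]|\le t)\le C\phi^rt^{1/2}.\tag{12}$$
A union bound over $J$ proves (9).

### B. Proof of Lemma 5

A lean system is specified by its incidences. Hence there are at most $M^{C_0N}$ lean systems with $N$ nodes, where $C_0$ depends only on $d$. Call a probability *negligible* if it is at most $M^{-(C_0+2)N}$.

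We show that, when (9) holds, a fixed lean system $H$ can fail only on two negligible events. Summing over all systems and all $N$ then gives at most $\delta/2$.

Fix $S$ from Lemma 4. Put $V'=V\setminus S$ and $\eta=c_0/32$. Steps 1–3 show that the constraints on $V'$ leave few poorly determined directions. Step 4 tests these directions against the independent positions in $S$.

*Step 1: an auxiliary graph with short paths.* For each $(r+1)$-subset $\tau$ of a patch of $H-S$, consider the row
$$z\mapsto\det\big((x_v,z_v)\big)_{v\in\tau}.$$
By Lemma 2, at generic positions the common kernel of these rows consists of the affine functions. Choose $|V'|-r$ generically independent rows, and call their matrix $L$.

Declare any $r$ nodes of $V'$ to be base nodes. Deleting their columns leaves a generically nonsingular matrix. We can therefore label the rows as $\tau_i$, with $i\in\tau_i$, by the non-base nodes $i$. Draw edges from $i$ to the nodes of $J_i=\tau_i\setminus\{i\}$.

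This graph is $r$-reachable with the base nodes as anchors. Indeed, the rows indexed by a nonempty set $X$ are independent and annihilate affine functions, so they involve at least $|X|+r$ nodes. Fix $r$ disjoint paths for each non-base node.

Choose a constant $\ell$ with $r(1-\eta)^\ell\le\eta$. Mark the base nodes, and mark each other node independently with probability $\eta$. Then also mark each node one of whose paths reaches no marked node within $\ell$ steps. The expected number of marked non-base nodes is at most $2\eta N$. Fix an outcome with at most this many.

Finally, mark every node lying in more than $\kappa=\lceil(r+1)/\eta\rceil$ of the sets $\tau_i$. The resulting marked set $\Gamma$ does not depend on $p$, and
$$|\Gamma|\le r+3\eta N.$$
Stop each path at its first marked node. Every unmarked node now has $r$ disjoint paths of length at most $\ell$ to $\Gamma$.

*Step 2: a determinant bound.* Condition on the positions in $\Gamma$, assuming that they satisfy (9). Let $\Phi$ be the minor of $L$ whose rows and columns are indexed by the unmarked nodes. Regard it as a polynomial in unrestricted vectors $x_i\in\mathbb C^r$, $i\notin\Gamma$. It is homogeneous in each vector, of degree at most $\kappa$.

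To find a large value of $\Phi$, use a complex version of the rubber band construction of [16]. For weights $|w_{ij}|\le1/(2r)$, solve
$$x_i=\sum_{j\in J_i}w_{ij}x_j,\qquad i\notin\Gamma .$$
The solution is holomorphic in the weights and satisfies $\|x_i\|_\infty\le1$. Row $i$ becomes $\pm[J_i](z_i-\sum_jw_{ij}z_j)$. If $W$ is the weight matrix on the unmarked nodes, then
$$\Phi=\pm\det(I-W)\prod_{i\notin\Gamma}[J_i],\qquad|\det(I-W)|\ge2^{-N}.$$

Average $\log|[J_i]|$ over the torus $|w_{uv}|=1/(2r)$. By subharmonicity in each variable, setting some weights to zero cannot increase this average. Keep only the weights on the paths of $i$ after their first edges. The vectors $x_j$, $j\in J_i$, then become monomial multiples of $r$ distinct marked vectors. Hence the average is at least $\log(\alpha(2r)^{-r\ell})$.

Summing over $i$ shows that $|\Phi|\ge M^{-CN}$ at some point of the unit polydisc. The polynomial has at most $(\kappa+1)^{dN}$ monomials, so one coefficient has absolute value at least $M^{-CN}$. By homogeneity, substituting $x_i=(1,p_i)$ does not combine any monomials.

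Lemma 6 now gives $\mathbb E|\Phi|^{-1/(2\kappa)}\le M^{CN}$. By Markov's inequality, after increasing $C$, the actual positions satisfy $|\Phi|\ge M^{-CN}$ except with negligible probability.

*Step 3: a small subspace.* We have $\|L\|\le CN$. For a sufficiently large constant $C'$, the determinant bound therefore allows at most $\eta N$ singular values of the square submatrix to be below $M^{-C'}$.

Let $\mathcal W\subseteq\mathbb R^{V'}$ be spanned by the kernel of $L$ and its right singular vectors with singular value below $M^{-C'}$. By interlacing, $\dim\mathcal W\le r+4\eta N$. The space $\mathcal W$ contains the affine functions and depends only on the positions in $V'$.

In each patch fix $r$ nodes outside $S$; these exist because $H-S$ is $r$-braced. For $y\in\mathcal W$, let $a_X^y$ be the affine interpolant of $y$ on those nodes. The differences $a_X^y-a_Y^y$ are linear functions on the quotient of $\mathcal W$ by the affine functions. This quotient has dimension at most $4\eta N\le|S|/8$.

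If $z$ and the $a_X$ satisfy the hypothesis of the lemma, then $\|Lz\|\le CN\varepsilon$. Let $y$ be the orthogonal projection of $z|_{V'}$ onto $\mathcal W$. It is within $M^C\varepsilon$ of $z|_{V'}$, so (10) gives
$$|a_X-a_X^y|\le M^C\varepsilon\qquad\text{for all }X.\tag{13}$$

*Step 4: the spare nodes.* Condition on the positions in $V'$. Say that $y\in\mathcal W$ *hits* a node $v\in S$ if, for some patches $X,Y$ containing $v$, the function $a=a_X^y-a_Y^y$ satisfies
$$\Lambda|a(p_v)|<|a|.\tag{14}$$
We claim that, for a suitable $\Lambda=M^C$, the probability that some $y$ hits at least half of $S$ is negligible.

We use the ghost sample method of Vapnik and Chervonenkis. Generate each $p_v$, $v\in S$, by drawing $K$ independent copies and selecting one uniformly. Call $v$ *crowded* if $r$ of its copies satisfy (14) for one and the same affine function. By Cramer's rule, their determinant then has absolute value at most $C/\Lambda$.

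For $K$ at most a fixed power of $M$, (12) lets us choose $\Lambda=M^C$ so that each node is crowded with probability at most $1/K$. These events are independent. The probability that at least $|S|/4$ nodes are crowded is therefore at most $2^{|S|}K^{-|S|/4}$.

Fix the copies and suppose that fewer nodes are crowded. The set of copies hit by $y$ is determined by the signs of at most $CKN$ linear forms. Each is a coefficient of some $a_X^y-a_Y^y$, plus or minus $\Lambda$ times its value at a copy. A family of $m$ linear forms on $\mathbb R^h$ has at most $(2m+1)^h$ sign patterns. So there are at most $(CKN)^{|S|/8}$ possible sets of hit copies.

In each such set, an uncrowded node has at most $r\Delta^2$ hit copies. The probability that, for some set, at least $|S|/4$ uncrowded nodes select a hit copy is at most
$$(CKN)^{|S|/8}\;2^{|S|}\;(r\Delta^2/K)^{|S|/4}.$$
Since $|S|\ge c_0N$, the sum of the two probabilities is negligible when $K$ is a sufficiently large power of $M$, rounded up. This proves the claim.

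Finally, take $y$ from (13). At least $|S|/2$ nodes $v\in S$ are not hit. For any patches $X,Y$ containing such a node,
$$|a_X^y-a_Y^y|\le\Lambda\,|(a_X^y-a_Y^y)(p_v)|\le\Lambda(2\varepsilon+M^C\varepsilon).$$
Together with (13), this gives (11). ∎

## References

[1] X. Fang, X. Li, and L. Xie, "Angle-displacement rigidity theory with application to distributed network localization," arXiv:2312.11888.

[2] Z. Lin, M. Fu, and Y. Diao, "Distributed self localization for relative position sensing networks in 2D space," *IEEE Trans. Signal Process.*, 2015.

[3] Y. Diao, Z. Lin, and M. Fu, "A barycentric coordinate based distributed localization algorithm for sensor networks," *IEEE Trans. Signal Process.*, 2014.

[4] Z. Lin, L. Wang, Z. Chen, M. Fu, and Z. Han, "Necessary and sufficient graphical conditions for affine formation control," *IEEE Trans. Autom. Control*, 2016.

[5] W. Whiteley, "A matroid on hypergraphs, with applications in scene analysis and geometry," *Discrete Comput. Geom.*, 1989.

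[6] S. J. Gortler, C. Gotsman, L. Liu, and D. P. Thurston, "On affine rigidity," *J. Comput. Geom.*, 2013.

[7] T. Jordán and S. Tanigawa, "Globally rigid powers of graphs," *J. Combin. Theory Ser. B*, 2022.

[8] A. V. Singh and K. N. Chaudhury, "On uniquely registrable networks," arXiv:1906.09714.

[9] S. Villányi, "Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$," arXiv:2312.02028.

[10] B. D. O. Anderson, I. Shames, G. Mao, and B. Fidan, "Formal theory of noisy sensor network localization," *SIAM J. Discrete Math.*, 2010.

[11] E. Arias-Castro and S. Vishwanath, "Stability of sequential lateration and of stress minimization in the presence of noise," arXiv:2310.10900.

[12] A. Javanmard and A. Montanari, "Localization from incomplete noisy distance measurements," arXiv:1103.1417.

[13] R. Connelly, "Generic global rigidity," *Discrete Comput. Geom.*, 2005.

[14] T. Kato, *Perturbation Theory for Linear Operators*, Springer, 1966, Ch. II.

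[15] O. Alrabiah, V. Guruswami, and R. Li, "Randomly punctured Reed–Solomon codes achieve list-decoding capacity over linear-sized fields," *Proc. STOC*, 2024.

[16] N. Linial, L. Lovász, and A. Wigderson, "Rubber bands, convex embeddings and graph connectivity," *Combinatorica*, 1988.

[17] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[18] H. Narayanan, "The principal lattice of partitions of a submodular function," *Linear Algebra Appl.*, 1991.
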